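# Capacity Regions for Classes of K-Receiver Fading Gaussian Broadcast Channels with Degraded Message Sets and Perfect State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When fading changes the ranking of the receivers, a Gaussian broadcast channel is no longer degraded. We study this channel with $K$ receivers and $K$ degraded message sets, the state being known perfectly at all terminals. First, we obtain the capacity region for every $K$ under a triple condition: among any three receivers, a fixed one of the two most demanding is almost surely not the strictly weakest. This covers all multilevel channels made of two degraded chains, of any lengths and however they interleave. Second, for three receivers we obtain the capacity region unless both rankings with the least demanding receiver strictly in the middle occur. Third, we give a two-state channel with both of these rankings on which, at high power, Gaussian superposition over blocks of any length is strictly suboptimal. This example shows that both conditions are sharp, in senses that we make precise.

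## I. Introduction

The broadcast channel (BC) goes back to Cover [1]. Körner and Marton [2] found its capacity region for two receivers with degraded message sets, where one receiver wants everything that the other wants. Borade, Zheng and Trott [3] then proposed multilevel networks, whose receivers form several degraded chains. Nair and El Gamal [4] solved the multilevel BC with three receivers and two messages, and Nair and Wang [5] solved the three-receiver less noisy BC. Classes with many receivers and two messages were solved in [6], [7]. In the other direction, Nair and Yazdanpanah [8] showed on a product of erasure channels that single-letter superposition coding can fail with three receivers.

A fading Gaussian BC with known state is a product of degraded channels whose orders need not match. El Gamal [9] solved the two-receiver product. With private messages only, the region is known for any number of receivers [10]. Gohary and Davidson [11] added a common message for three receivers and two components.

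Less is known for degraded message sets. Diggavi and Tse [12] treated two messages when the only receiver that wants both is the strongest in every component. The papers [13], [14] treat groups of receivers, each group being degraded with respect to the previous one. Chong and Liang [15] solved the Gaussian multi-antenna multilevel BC with three receivers and two messages. The work closest to ours is their paper [16] on parallel channels with three receivers and three degraded message sets. It finds the capacity region for one class with five of the six rankings and for another with three.

Building on [17], Bahrami and Hodtani [18] studied three degraded message sets under fading, together with a discrete multilevel BC with state. For perfect state information they found the fading capacity region when $|H_1|\ge |H_2|\ge |H_3|$ in every state. We ask how far this assumption can be removed: for any number of receivers, how freely may the ranking change while Gaussian layers remain optimal?

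**Our works:** All results assume perfect state information at the transmitter and the receivers.

- First, we give an achievable region for any $K$ and any fading law with finite $E\{\log(1+|H_k|^2)\}$ (Theorem 1).

- Second, we prove that it is the capacity region under the triple condition (Theorem 2). This is the main result. It solves the fading multilevel BC with two chains for any number of receivers and messages. It also covers channels in which no two receivers are ordered.

- Third, for three receivers we find the capacity region whenever one of the rankings $|H_1|>|H_3|>|H_2|$ and $|H_2|>|H_3|>|H_1|$ has probability zero (Theorem 3). This gives two classes of five rankings, one of which is already covered by [16].

- Fourth, we show that Gaussian signalling can fail when both of these rankings occur (Theorem 4). Hence Theorem 3 is exact among conditions on the allowed rankings. For every $K$, Theorem 2 is exact among conditions on the allowed level sets of the gains, provided that singletons and the full set are allowed.

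We borrow several tools: indirect decoding [4], the relation between information and minimum mean-square error (MMSE) [19]–[21], and the staircase description of the MMSE of superposition codes [22]. The lexicographic ordering in our converse comes from the theory of totally balanced matrices [23], [24]; the new step is to use it to decompose a block code across fading states. Improving on Gaussian inputs by a perturbation is an idea of Abbe and Zheng [25].

**Notation:** Logarithms are natural, $\psi(x)=\log(1+x)$, and $[K]=\{1,\dots,K\}$. Inequalities between vectors hold coordinatewise. We write $\mathrm{mmse}(X\mid U)=E\{|X-E\{X\mid U\}|^2\}$.

**Paper Organization:** Section II contains two lemmas and the definitions. Section III treats $K$ receivers, and Section IV treats three. Section V proves sharpness, and Section VI concludes.

## II. Basic Definitions and Preliminaries

### A. Preliminaries

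Below, $Z$ and the $Z_i$ are independent $\mathcal{CN}(0,1)$ variables, independent of the input and of the side information. We say that $U'$ *refines* $U$ if the joint law of $(X,U)$ can be obtained by passing $U'$ through a channel. Refining the side information cannot increase an MMSE. An observation at a higher signal-to-noise ratio (SNR) refines one at a lower SNR.

**Lemma 1** ([19]). *Let $X^n\in\mathbb C^n$ have finite power, and let $W$ be side information. For $v\in[0,\infty)^n$ put $Y(v)=(\sqrt{v_i}X_i+Z_i)_{i\le n}$. Then $I(X^n;Y(v)\mid W)$ is continuous in $v$, vanishes at $v=0$, and*
$$\frac{\partial}{\partial v_i}I(X^n;Y(v)\mid W)=\mathrm{mmse}(X_i\mid Y(v),W).$$

This is the scalar identity of [19], conditioned on $W$ and on the other outputs.

**Lemma 2** (single crossing, [20]). *Let $E\{|X|^2\}<\infty$, and define $q(t)$ for $t>0$ by*
$$\mathrm{mmse}(X\mid \sqrt tX+Z,U)=\frac{q(t)}{1+tq(t)}.$$
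*Then $q$ is nonincreasing and $0\le q\le E\{|X|^2\}$.*

We recall the argument for complex inputs. Let $m(t)$ be this MMSE and $\Phi$ the real $2\times2$ posterior covariance. By [21, Theorem 2], $m'=-2E\{\operatorname{tr}\Phi^2\}\le-m^2$. Hence $1/q=1/m-t$ is nondecreasing as long as $m>0$. The linear estimator gives the upper bound on $q$.

### B. Definitions

**Definition 1:** The channel is
$$Y_k=H_k(S)X+Z_k,\qquad k\in[K],\tag{1}$$
with memoryless $\mathcal{CN}(0,1)$ noises. The state process is stationary, ergodic, and independent of the messages and noises. We put $G_k=|H_k|^2$ and assume $E\{\psi(G_k)\}<\infty$. Parallel Gaussian channels correspond to a periodic state.

**Definition 2:** The messages $M_1,\dots,M_K$ are independent and uniform, with rates $R_1,\dots,R_K$. Receiver $k$ knows $S^n$ and must recover
$$W_k=(M_k,\dots,M_K),$$
so a smaller index means a larger demand. We put $T_k=R_k+\dots+R_K$ and $T_{K+1}=0$, and let $W_{K+1}$ be empty. The input $X_i$ is a function of the messages and $S^i$, with $\sum_iE\{|X_i|^2\}\le nP$ and $P>0$. The capacity region $\mathcal C$ is the closure of the set of rates achievable with vanishing average error probability. All our converses also hold if the encoder knows $S^n$ non-causally.

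**Definition 3:** The *level sets* of a state are the sets $\{k:G_k\ge t\}$, $t>0$. The channel satisfies the *triple condition* if, for all $k<l<j$,
$$G_k\ge\min\{G_l,G_j\}\ \text{a.s.}\qquad\text{or}\qquad G_l\ge\min\{G_k,G_j\}\ \text{a.s.}\tag{2}$$
Equivalently, outside a null set of states there are no level sets $L,L'$ and indices $k<l<j$ with
$$L\cap\{k,l,j\}=\{k,j\},\qquad L'\cap\{k,l,j\}=\{l,j\}.\tag{3}$$

**Definition 4:** A *power profile* is a family of measurable functions
$$0=q_1(s,t)\le q_2(s,t)\le\dots\le q_{K+1}(s,t)=\varphi(s),\qquad t>0,$$
each nonincreasing in $t$, with $E\{\varphi(S)\}\le P$. One may read $q_j(s,t)$ as the power that a receiver with SNR $t$ cannot remove when it knows $W_j$. Put
$$J_{j,k}=E\left\{\int_0^{G_k}\frac{q_j(S,t)}{1+tq_j(S,t)}\,dt\right\}.$$
Let $\mathcal R$ be the closure of the set of nonnegative rate vectors that satisfy, for some power profile,
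$$T_k-T_j\le J_{j,k}-J_{k,k},\qquad 1\le k<j\le K+1.\tag{4}$$
Let $\mathcal G\supseteq\mathcal R$ be the region obtained by rate transfer. It consists of all $R\ge0$ for which some $R'\in\mathcal R$ has $T_k\le T_k'$ for every $k$.

## III. K-Receiver Fading Gaussian Broadcast Channel

### A. Achievable rate region

**Theorem 1.** *For every channel (1), $\mathcal R\subseteq\mathcal G\subseteq\mathcal C$.*

**Remark 1:** Between two consecutive gains of a state, $q_j$ can be replaced by the constant that gives the same integral. This preserves both monotonicity requirements. Thus $K(K-1)+1$ power parameters per state suffice, and each $J_{j,k}$ is an expected sum of terms $\psi(bp)-\psi(ap)$.

*Proof:* Rate transfer preserves achievability: list the bits of $M_K,M_{K-1},\dots,M_1$ in this order and cut the list according to $R'$. It therefore suffices to achieve (4). Lower each positive rate slightly, so that (4) is strict whenever $R_{j-1}>0$. Only these inequalities will be used.

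**Quantization:** Let $N$ be an integer and $\delta=1/N$. For $x>0$, let $x^-$ be the largest multiple of $\delta$ that is less than $x$ and at most $N$, and put $0^-=0$. Let $t^+$ be the least multiple of $\delta$ that is at least $t$.

Replace $G_k$ by $G_k^-$, which receiver $k$ can simulate by adding noise. Replace $q_j(s,t)$ by $q_j(s,t^+)^-$. The mean power is now less than $P$. Monotone functions are continuous almost everywhere and $E\{\psi(G_k\varphi)\}<\infty$, so by dominated convergence the new $J_{j,k}$ tend to the old ones. Fix $N$ so large that the strict inequalities persist.

The quantized gains and profiles on $(0,N]$ divide the states into finitely many classes $c$, with probabilities $\pi_c$. In class $c$, split the power into layers $\lambda=(c,\ell)$, $1\le\ell\le\varphi/\delta$, each of power $\delta$. Define
$$w_\ell(g)=\log\frac{1+\ell\delta g}{1+(\ell-1)\delta g},\qquad \theta_{j,\lambda}=\sup\{t\in(0,N]:q_j(t)\ge\ell\delta\},$$
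with $\sup\emptyset=0$. The function $w_\ell(g)$ is nondecreasing in $g$ and nonincreasing in $\ell$. The threshold $\theta_{j,\lambda}$ is nondecreasing in $j$ and nonincreasing in $\ell$. Put
$$\rho_{j,\lambda}=\pi_cw_\ell(\theta_{j,\lambda}),\qquad \gamma_{k,\lambda}=\pi_cw_\ell(G_k),\qquad \mathcal D_k=\{\lambda:\theta_{k,\lambda}<G_k\}.$$

Since $q_j/(1+tq_j)=\sum_{\ell\delta\le q_j}w_\ell'(t)$, we have $J_{j,k}=\sum_\lambda\min\{\rho_{j,\lambda},\gamma_{k,\lambda}\}$. A layer outside $\mathcal D_k$ contributes $\gamma_{k,\lambda}$ for every $j\ge k$. Hence
$$J_{j,k}-J_{k,k}=\sum_{\lambda\in\mathcal D_k}\big(\min\{\rho_{j,\lambda},\gamma_{k,\lambda}\}-\rho_{k,\lambda}\big).\tag{5}$$

**Codebook Generation:** For each layer $\lambda$ and each $j\in[K]$, independently draw a uniformly random function $b_{j,\lambda}$ of $(m_j,\dots,m_K)$ with $\lceil e^{n(\rho_{j+1,\lambda}-\rho_{j,\lambda})}\rceil$ possible values. The *label* of the layer is $(b_{1,\lambda},\dots,b_{K,\lambda})$. For each layer and each possible label, draw an independent codeword of length $n$ with i.i.d. $\mathcal{CN}(0,\delta)$ entries.

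**Encoding:** At time $i$, send the sum of the $i$-th symbols of the selected codewords of the layers in the class of $S_i$. If the energy, averaged over the states, exceeds $nP$, send zero and count an error. This event has vanishing probability.

**Decoding:** Receiver $k$ treats the layers outside $\mathcal D_k$ as noise. It looks for the unique $(m_k,\dots,m_K)$ for which some choice of the remaining entries $b_{1,\lambda},\dots,b_{k-1,\lambda}$, $\lambda\in\mathcal D_k$, gives codewords satisfying
$$\log\frac{p(y_k^n\mid x_{\mathcal D_k},s^n)}{p(y_k^n\mid x_{\mathcal D_k\setminus\mathcal E},s^n)}\ge n\Big(\sum_{\lambda\in\mathcal E}\gamma_{k,\lambda}-\eta\Big)\quad\text{for all }\mathcal E\subseteq\mathcal D_k.\tag{6}$$
Here $\eta>0$, and the densities are those of the Gaussian ensemble.

In class $c$, the set $\mathcal D_k$ consists of the layers with $\ell>\ell_0$, for some $\ell_0$. If $\mathcal E$ contains $r$ of them, a use of this class contributes $\sum_{\ell=\ell_0+1}^{\ell_0+r}w_\ell(G_k)$ to the mean of the left side of (6). This is at least the sum of $w_\ell(G_k)$ over those $r$ layers. By the ergodic theorem and the law of large numbers, the transmitted codewords pass (6) with probability tending to one.

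Now consider the wrong candidates whose wrong message of largest index is $m_{j-1}$, where $k<j\le K+1$. There are $O(e^{n(T_k-T_j)})$ of them. Let $\mathcal E\subseteq\mathcal D_k$ be the set of layers in which the tested label differs from the transmitted one.

- For $\lambda\in\mathcal D_k\setminus\mathcal E$, the functions $b_{k,\lambda},\dots,b_{j-1,\lambda}$ must all collide. This has probability at most $e^{-n(\rho_{j,\lambda}-\rho_{k,\lambda})}$.
- For $\lambda\in\mathcal E$, the remaining entries can be chosen in $O(e^{n\rho_{k,\lambda}})$ ways.
- The tested codewords in $\mathcal E$ are independent of everything transmitted. By Markov's inequality they pass (6) with probability at most $e^{-n(\sum_{\mathcal E}\gamma_{k,\lambda}-\eta)}$.

Multiply these bounds and sum over the finitely many sets $\mathcal E$. By (5), the error probability is at most a constant times
$$\exp\big\{n\big(T_k-T_j+\eta-J_{j,k}+J_{k,k}\big)\big\},$$
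which vanishes for small $\eta$. ∎

### B. Capacity theorem under the triple condition

**Theorem 2.** *If the channel (1) satisfies the triple condition, then $\mathcal C=\mathcal R=\mathcal G$. That is, its capacity region is given by (4).*

**Corollary 2.1 (multilevel BC):** *Suppose the receivers can be split into two sets, within each of which the gains obey a fixed order almost surely. Then $\mathcal C=\mathcal R$, wherever the two chains lie in the message hierarchy.*

To see this, replace $G_j$ by $G_j'=\min G_k$, the minimum being over the receivers $k\le j$ in the chain of $j$. This minimum is the gain of a fixed receiver $k\le j$, whose decoder already recovers $W_j$. So no achievable rate is lost.

The new gains are nonincreasing in the index along each chain. Any three receivers include two from the same chain, and the earlier of these two is never the strictly weakest. Thus (2) holds for $G'$. Finally, the right side of (4) is nondecreasing in $G_k$, so
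$$\mathcal C(G)\subseteq\mathcal C(G')=\mathcal R(G')\subseteq\mathcal R(G).$$

**Corollary 2.2:** *Suppose that almost surely the sequence $G_1,\dots,G_K$ is nondecreasing up to some index and nonincreasing after it. The index may depend on the state. Then $\mathcal C=\mathcal R$.*

Indeed, $G_l\ge\min\{G_k,G_j\}$ for $k<l<j$. This class allows $2^{K-1}$ strict rankings, and every pair of receivers may change order.

*Proof of Theorem 2:* By Theorem 1, only the converse is needed. Take a sequence of codes with vanishing error probability. For a state sequence $s^n$, let $g_k=(g_{k,1},\dots,g_{k,n})$ be the gains of receiver $k$. Define
$$f_j(v)=I(X^n;Y(v)\mid W_j,S^n=s^n),\qquad e_{j,i}(v)=\mathrm{mmse}(X_i\mid Y(v),W_j,S^n=s^n).$$
Put $F_{j,k}=\frac1nE\{f_j(g_k)\}=\frac1nI(X^n;Y_k^n\mid W_j,S^n)$. For $k<j$, Fano's inequality gives
$$T_k-T_j\le\tfrac1nI(W_k;Y_k^n\mid W_j,S^n)+o(1)=F_{j,k}-F_{k,k}+o(1).\tag{7}$$

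Let $Q$ be uniform on $[n]$ and independent of everything else. Put $X=X_Q$, $S=S_Q$ and $\varphi(s)=E\{|X|^2\mid S=s\}$. Then
$$F_{K+1,k}\le E\{\psi(G_k\varphi)\}=J_{K+1,k},\qquad F_{1,1}=J_{1,1}=0.\tag{8}$$
It suffices to find one power profile with this $\varphi$ such that
$$F_{j,k}\le J_{j,k}\quad(k<j),\qquad F_{j,j}\ge J_{j,j},\qquad 2\le j\le K.\tag{9}$$

**Step 1: A common order of integration.** Fix $s^n$ whose states avoid the null set in Definition 3. For a point $a=(i,t)\in[n]\times(0,\infty)$, let $L(a)=\{k:g_{k,i}\ge t\}$.

Order the subsets of $[K]$ lexicographically: $L$ comes before $L'$ if the least element of their symmetric difference lies in $L$. Order the points first by $L(a)$, then by $i$, then by $t$, and call this order $\prec$. A set precedes its proper subsets, so for fixed $i$ this is the usual order of $t$.

For $k\in L(a)$, define $v^k(a)\in[0,\infty)^n$ by letting its $h$-th coordinate be the length of
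$$\{u>0:\ k\in L(h,u),\ (h,u)\prec a\}.$$
This set is an interval starting at zero, and the $i$-th coordinate of $v^k(i,t)$ equals $t$. As $a$ runs in order through the points with $k\in L(a)$, the vector $v^k(a)$ moves from $0$ to $g_k$ along finitely many segments parallel to the axes. By Lemma 1,
$$f_j(g_k)=\sum_{i=1}^n\int_0^{g_{k,i}}e_{j,i}\big(v^k(i,t)\big)\,dt.\tag{10}$$

**Step 2: Comparison of the paths.** We claim that
$$k<j\ \text{ and }\ k,j\in L(a)\quad\Longrightarrow\quad v^j(a)\le v^k(a).\tag{11}$$
It is enough to show that $b\prec a$ and $j\in L(b)$ imply $k\in L(b)$. Suppose that $k\notin L(b)$. Then $L(a)\ne L(b)$, and the least element $l$ of their symmetric difference lies in $L(b)\setminus L(a)$. Since $k\in L(a)\setminus L(b)$, we have $l<k<j$. The sets $L(a)$ and $L(b)$ therefore meet $\{l,k,j\}$ in $\{k,j\}$ and $\{l,j\}$, respectively. This is the forbidden configuration (3), which proves (11).

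**Step 3: One integrand for each message level.** For $2\le j\le K$ and $a=(i,t)$, let $\kappa_j(a)$ be the largest element of $L(a)$ that is less than $j$. Define
$$\mu_j(a)=e_{j,i}\big(v^{\kappa_j(a)}(a)\big),$$
and put $\mu_j(a)=0$ if there is no such element. The MMSE is nonincreasing in $v$, so (11) gives
$$e_{j,i}(v^k(a))\le\mu_j(a)\quad\text{if }k<j,\ k\in L(a),$$
$$e_{j,i}(v^j(a))\ge\mu_j(a)\quad\text{if }j\in L(a).$$
Substituting in (10), we obtain
$$f_j(g_k)\le\sum_i\int_0^{g_{k,i}}\mu_j(i,t)\,dt\quad(k<j),\qquad f_j(g_j)\ge\sum_i\int_0^{g_{j,i}}\mu_j(i,t)\,dt.\tag{12}$$

**Step 4: The integrands form a power profile.** Let $U_j(t)$ consist of $Q$, $S^n$, $W_j$, and all coordinates of $Y\big(v^{\kappa_j(Q,t)}(Q,t)\big)$ except the $Q$-th. If $\kappa_j(Q,t)$ does not exist, let $U_j(t)=(Q,S^n,X)$. Then
$$E\{\mu_j(Q,t)\mid S=s\}=\mathrm{mmse}\big(X\mid\sqrt tX+Z,\,U_j(t),\,S=s\big).$$
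Write this quantity as $q_j(s,t)/(1+tq_j(s,t))$. By Lemma 2, $0\le q_j\le\varphi$.

Let $j'\le j$ and $t'\ge t$. We check that $U_{j'}(t')$ refines $U_j(t)$, arguing for each value of $(Q,S^n)$. This is clear if $\kappa'=\kappa_{j'}(Q,t')$ does not exist. Otherwise $\kappa'\in L(Q,t')\subseteq L(Q,t)$, so $\kappa=\kappa_j(Q,t)$ exists and $\kappa\ge\kappa'$. By (11),
$$v^{\kappa}(Q,t)\le v^{\kappa'}(Q,t)\le v^{\kappa'}(Q,t').$$
Since $W_{j'}$ contains $W_j$, the refinement follows.

Taking $t'=t$ shows that $q_j$ is nondecreasing in $j$. Now take $j'=j$. Raising the SNR from $t$ to $t'$ with $U_j(t)$ fixed cannot increase $q$, by Lemma 2. Refining $U_j(t)$ to $U_j(t')$ cannot increase it either. Hence $q_j$ is nonincreasing in $t$, and the $q_j$ form a power profile.

Averaging (12) over $S^n$ gives (9). By (7)–(9), the inequalities (4) hold up to $o(1)$, so the rate vector lies in the closed set $\mathcal R$. ∎

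## IV. Three-Receiver Fading Gaussian Broadcast Channel

For three receivers, rate transfer allows us to go beyond the triple condition, and three power parameters per state suffice. Put
$$G^*=\max\{G_1,G_2\},\qquad \tilde G=\min\{G_3,G^*\},\qquad G^\circ=\min\{G_1,G_2,G_3\}.$$
For a function $p$ of the state, write $C_k(p)=E\{\psi(G_kp)\}$ and $\tilde C(p)=E\{\psi(\tilde Gp)\}$.

**Theorem 3.** *Let $K=3$, and suppose that at least one of the events $\{G_1>G_3>G_2\}$ and $\{G_2>G_3>G_1\}$ has probability zero. Then $\mathcal C=\mathcal G$. This region is the closure of the set of nonnegative rate triplets satisfying*
$$
\begin{aligned}
R_3&\le B_3:=C_3(\varphi)-\tilde C(p_3),\\
R_2+R_3&\le B_2:=\min\{C_2(\varphi),\ B_3+C_2(p_3)\}-C_2(p_2),\\
R_1+R_2+R_3&\le B_1:=\min\{C_1(\varphi),\ B_3+C_1(p_3),\ B_2+C_1(p_2)\}
\end{aligned}\tag{13}
$$
*for some functions $0\le p_2\le p_3\le\varphi$ of the state with $E\{\varphi\}\le P$.*

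**Remark 2:** If $G_1\ge G_2\ge G_3$, the choice $p_2=(1-\alpha)\varphi$, $p_3=(1-\alpha\beta)\varphi$ turns (13) into the partial sums of the three bounds in [18, Theorem 7].

*Proof:*

**Achievability:** Use the profile
$$q_j(s,t)=p_j(s)\,\mathbf 1\{t\le G^*\},\qquad j=2,3.\tag{14}$$
With $B_4=0$, the definitions in (13) read
$$B_k=\min_{j>k}\{B_j+J_{j,k}-J_{k,k}\}.\tag{15}$$
Put $T_k'=\min_{l\le k}B_l$ for $1\le k\le4$. These numbers are nonincreasing, $T_4'=0$, and $T_k\le T_k'$ for every triplet in (13).

For $k<j$, write $T_j'=B_l$ with $l\le j$. If $l\le k$, then $T_k'=T_j'$. Otherwise (15) gives
$$T_k'-T_j'\le J_{l,k}-J_{k,k}\le J_{j,k}-J_{k,k}.$$
Thus $T'$ satisfies (4), and the region (13) lies in $\mathcal G$.

**Converse:** Relations (7) and (8) do not use the triple condition. We shall find $p_2,p_3$ such that the profile (14) satisfies
$$F_{j,j}\ge J_{j,j},\qquad F_{j,k}-F_{j,j}\le J_{j,k}-J_{j,j}\qquad(j=2,3;\ k<j).\tag{16}$$
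This suffices. Put $\sigma_j=F_{j,j}-J_{j,j}\ge0$ and $\sigma_4=0$. By (7), (8) and (16),
$$T_k+\sigma_k\le T_j+\sigma_j+J_{j,k}-J_{k,k}+o(1).$$
Downward induction using (15) then gives $T_k+\sigma_k\le B_k+o(1)$.

Since $f_3(g_3)\ge f_3(\tilde g)$, it is enough to prove (16) with $\frac1nE\{f_3(\tilde g)\}$ in place of $F_{3,3}$.

**Step 1: Auxiliary variables.** Fix $s^n$ and renumber the times in three blocks:

- Block I contains the times with $g_{3,i}\ge g_i^*$.
- Block II contains the remaining times with $g_{3,i}=g_i^\circ$.
- Block III contains the times at which receiver 3 is strictly in the middle.

By the hypothesis, almost surely the same receiver is the weakest throughout block III.

Let $\langle W,u,v\rangle_i$ consist of $W$, the coordinates of $Y(u)$ before $i$, and the coordinates of $Y(v)$ after $i$. Write $I_i(t\mid U)=I(X_i;\sqrt tX_i+Z\mid U)$. Changing one coordinate at a time gives
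$$f_j(v)-f_j(u)=\sum_i\Big[I_i\big(v_i\mid\langle W_j,u,v\rangle_i\big)-I_i\big(u_i\mid\langle W_j,u,v\rangle_i\big)\Big].\tag{17}$$
By Lemma 1, refining $U$ cannot increase $I_i(t'\mid U)-I_i(t\mid U)$ when $t'\ge t$.

Let $U_{2,i}=\langle W_2,g^*,g_2\rangle_i$, with $X_i$ appended if $g_{1,i}\le g_{2,i}$. Let $U_{3,i}=U_{2,i}$ in block I, and $U_{3,i}=\langle W_3,\tilde g,g^\circ\rangle_i$ in the other blocks. In all cases $U_{2,i}$ refines $U_{3,i}$.

Applying (17) with $v=0$ and then refining gives
$$f_2(g_2)\ge\sum_iI_i(g_{2,i}\mid U_{2,i}),\qquad f_3(\tilde g)\ge\sum_iI_i(\tilde g_i\mid U_{3,i}).\tag{18}$$
Applying it with $(u,v)=(g^*,g_2)$, and using $f_2(g_1)\le f_2(g^*)$, gives
$$f_2(g_1)-f_2(g_2)\le\sum_i\big[I_i(g_{1,i}\mid U_{2,i})-I_i(g_{2,i}\mid U_{2,i})\big].\tag{19}$$
We also claim that, for $k=1,2$,
$$f_3(g_k)-f_3(\tilde g)\le\sum_i\big[I_i(g_{k,i}\mid U_{3,i})-I_i(\tilde g_i\mid U_{3,i})\big].\tag{20}$$

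By (17), relation (20) is an equality if $U_{3,i}$ is replaced by $\Omega_i=\langle W_3,\tilde g,g_k\rangle_i$. We compare the two sums term by term. Terms with $g_{k,i}=\tilde g_i$ vanish in both. If $g_{k,i}>\tilde g_i$, then $i$ is not in block I and $\Omega_i$ refines $U_{3,i}$, as required.

If $g_{k,i}<\tilde g_i$, we need $U_{3,i}$ to refine $\Omega_i$. This case does not occur in block II. In the other blocks the refinement holds:

- In block III, receiver $k$ is the weakest at all later times, so $U_{3,i}=\Omega_i$.
- In block I with $k=2$, it follows from $g^*\ge\tilde g$ and the fact that $W_2$ contains $W_3$.
- In block I with $k=1$, we have $g_{1,i}<g_{2,i}$, so $U_{3,i}$ contains $X_i$.

This proves (20).

**Step 2: Choice of powers.** For a fixed state $s$ and $j=2,3$, put
$$\mathcal I_j(t)=I\big(X;\sqrt tX+Z\mid Q,S^n,U_{j,Q},S=s\big).$$
By Lemmas 1 and 2, $\mathcal I_j'=q/(1+tq)$ for a nonincreasing function $q\le\varphi(s)$. Also $\mathcal I_2'\le\mathcal I_3'$.

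Say that $p$ *matches* $\mathcal I_j$ on $[a,b]$ if $\psi(bp)-\psi(ap)=\mathcal I_j(b)-\mathcal I_j(a)$. When $a=b$, take $p=q(a)$, where $q(0)$ means the right limit. The matching value is unique and lies between $q(b)$ and $q(a)$.

The difference $\xi(t)=\mathcal I_j(t)-\psi(tp)$ satisfies $\xi(0)=0$ and $\xi(a)=\xi(b)$. It is nondecreasing up to some point of $[a,b]$ and nonincreasing afterwards. Hence
$$\xi(a)=\xi(b)\ge0,\qquad \xi(b')\le\xi(a')\quad\text{whenever }a\le a'\le b'\text{ and }b\le b'.\tag{21}$$

If $G_1\le G_2$, then $\mathcal I_2=0$ and we put $p_2=0$. Otherwise let $p_2$ match $\mathcal I_2$ on $[G_2,G_1]$. In both cases
$$\mathcal I_2(G_2)\ge\psi(G_2p_2),\qquad \mathcal I_2(G_1)-\mathcal I_2(G_2)=\psi(G_1p_2)-\psi(G_2p_2).$$

Let $p_3$ match $\mathcal I_3$ on $[G^\circ,\tilde G]$. For $k=1,2$, either $G_k=G^\circ$ or $G_k\ge\tilde G$. So (21) gives
$$\mathcal I_3(\tilde G)\ge\psi(\tilde Gp_3),\qquad \mathcal I_3(G_k)-\mathcal I_3(\tilde G)\le\psi(G_kp_3)-\psi(\tilde Gp_3).$$
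Together with the averages of (18)–(20), these relations give (16).

It remains to check that $p_2\le p_3$ when $G_1>G_2$. By $\mathcal I_2'\le\mathcal I_3'$ and (21),
$$\psi(G_1p_2)-\psi(G_2p_2)\le\mathcal I_3(G_1)-\mathcal I_3(G_2)\le\psi(G_1p_3)-\psi(G_2p_3).$$
The function $\psi(G_1p)-\psi(G_2p)$ is strictly increasing in $p$, so $p_2\le p_3$. ∎

## V. Failure of Gaussian Signalling and Sharpness of the Conditions

Fix $0<\epsilon<1$. Consider three receivers and two equally likely states, in which
$$\big(G_1^{-1},G_2^{-1},G_3^{-1}\big)=(1+\epsilon,\,1-\epsilon,\,1)\quad\text{and}\quad(1-\epsilon,\,1+\epsilon,\,1).\tag{22}$$
These are the two rankings of the erasure example in [8].

We take $R_1=0$. For this message set, the inner bound of [4] reduces to superposition coding [4, Corollary 1]. Over blocks of $m$ channel uses, superposition coding requires
$$
\begin{aligned}
mR_3&\le I(U;Y_3^m\mid S^m),\\
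m(R_2+R_3)&\le I(U;Y_3^m\mid S^m)+I(X^m;Y_k^m\mid U,S^m),\qquad k=1,2.
\end{aligned}\tag{23}
$$
We call it *Gaussian* if $X^m$ is conditionally Gaussian given $(U,S^m)$, with any mean and any real covariance. This allows time sharing, improper signalling, and correlation across states.

**Theorem 4.** *For the channel (22) with $R_1=0$, put*
$$C^*=\frac12\log\frac{(1+P)^2-\epsilon^2}{1-\epsilon^2}.$$

*(i) Every achievable pair has $R_2+R_3\le C^*$. There are constants $P_0$ and $r_0$, depending only on $\epsilon$, such that for $P\ge P_0$ every nonnegative pair with $R_2+R_3=C^*$ and $R_2\ge r_0$ is achievable.*

*(ii) Every pair in $\mathcal G$, and every pair obtained by Gaussian superposition with any $m$, satisfies*
$$R_2+R_3\le\frac12\log\frac{(1+P)^2-\epsilon^2e^{2R_3}}{1-\epsilon^2}.\tag{24}$$

Thus these Gaussian schemes reach the sum capacity only with $R_3=0$. At high power, a common rate $R_3=C^*-r_0$ is in fact possible at the same sum rate.

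**Corollary 4.1:** *Let $\Pi$ be a set of strict rankings of three receivers. Then $\mathcal C=\mathcal G$ for every $P$ and every channel with rankings in $\Pi$ if and only if $\Pi$ omits $G_1>G_3>G_2$ or $G_2>G_3>G_1$. In particular, Corollary 2.1 fails for three chains.*

This follows at once from Theorems 3 and 4.

**Corollary 4.2:** *Let $\mathcal H$ be a family of subsets of $[K]$ containing $\emptyset$, $[K]$ and all singletons. Then $\mathcal C=\mathcal G$ for every $P$ and every channel with level sets in $\mathcal H$ if and only if no two members of $\mathcal H$ form the configuration (3).*

We prove Corollary 4.2 after the theorem. The theorem rests on the fact that entropy need not be concave in a diagonal noise covariance.

**Lemma 3.** *Let $Z_\tau\sim\mathcal N(0,\operatorname{diag}(1+\tau,1-\tau))$ in $\mathbb R^2$. For each $0<\epsilon<1$ there is a bounded random vector $V$, independent of the noise and with a law invariant under exchange of the coordinates, such that $h(V+Z_\epsilon)>h(V+Z_0)$.*

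*Proof:* For small $d>0$, let $V_0$ have the following density relative to the uniform law on $[0,2\pi)^2$:
$$1+2ed\cos x\cos y+\frac{e^2d^2}{10}(\cos2x+\cos2y).$$
Write $V_0+Z_\tau=\Xi_\tau+2\pi A_\tau$, with $\Xi_\tau\in[0,2\pi)^2$ and $A_\tau\in\mathbb Z^2$. The noise multiplies $\cos x\cos y$, $\cos2x$ and $\cos2y$ by $e^{-1}$, $e^{-2(1+\tau)}$ and $e^{-2(1-\tau)}$, respectively. So $\Xi_\tau$ has relative density $1+da+d^2b_\tau$, where
$$a=2\cos x\cos y,\qquad b_\tau=\tfrac1{10}\big(e^{-2\tau}\cos2x+e^{2\tau}\cos2y\big).$$

Under the uniform law, the means of $ab_\tau$, $b_\tau^2$ and $a^2b_\tau$ are $0$, $\frac1{100}\cosh4\tau$ and $\frac1{10}\cosh2\tau$. Using
$$(1+z)\log(1+z)=z+\frac{z^2}2-\frac{z^3}6+\frac{z^4}{12}+O(z^5),$$
we obtain
$$
\begin{aligned}
h(\Xi_\epsilon)-h(\Xi_0)&=d^4\left[\frac{\cosh2\epsilon-1}{20}-\frac{\cosh4\epsilon-1}{200}\right]+O(d^5)\\
&=\frac{d^4}{100}(\cosh2\epsilon-1)(4-\cosh2\epsilon)+O(d^5).
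\end{aligned}
$$
Since $\cosh2<4$, this is positive for small $d$. Fix such a $d$.

Let $V=V_0+2\pi A$, where $A$ is independent and uniform on $\{0,\dots,N-1\}^2$. Then
$$h(V+Z_\tau)=h(\Xi_\tau)+H(A+A_\tau\mid\Xi_\tau),$$
and
$$2\log N\le H(A+A_\tau\mid\Xi_\tau)\le2\log N+H\big(\lfloor(A+A_\tau)/N\rfloor\big).$$
The lower bound follows by conditioning on $A_\tau$, and the upper bound by division with remainder.

The $r$-th coordinate of $\lfloor(A+A_\tau)/N\rfloor$ is an integer with mean absolute value $E\{|A_{\tau,r}|\}/N$. Its entropy therefore tends to zero as $N\to\infty$. A large $N$ proves the lemma. ∎

*Proof of Theorem 4:*

**Part (i):** Receivers 1 and 2 both decode at rate $R_2+R_3$. Averaging their single-user bounds and using concavity in the power gives $R_2+R_3\le C^*$.

For achievability, pair the $r$-th occurrence of the first state with the $r$-th occurrence of the second. After scaling, the real parts of a pair form a channel on $\mathbb R^2$ with power $P$ per coordinate. Its noises at receivers 1, 2, 3 are $Z_\epsilon$, $Z_{-\epsilon}$, $Z_0$. The imaginary parts form a second copy. Asymptotically we thus have one use of this planar channel per use of (22).

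Take $X\sim\mathcal N(0,P\,\mathrm{Id})$ and $U=X+V$, with $V$ from Lemma 3 independent of $X$. Then $I(X;Y_1)=I(X;Y_2)=C^*$. Let $E_k=X-E\{X\mid Y_k\}$. This Gaussian vector is independent of $(Y_k,V)$, so
$$I(U;Y_k)=h(U)-h(V+E_k).$$

As $P\to\infty$, the diagonal covariance of $E_k$ tends to that of the $k$-th noise, and $h(V+E_k)$ is continuous in this covariance. By Lemma 3 and symmetry,
$$I(U;Y_3)>I(U;Y_1)=I(U;Y_2)$$
for all large $P$. Superposition coding [26], with all three receivers decoding $U$, therefore achieves
$$R_3=I(U;Y_1),\qquad R_2=I(X;Y_1\mid U)=C^*-R_3.$$

Since $C^*=h(X)-h(E_1)$ and $h(U)\ge h(X)$, we have
$$R_2\le h(V+E_1)-h(E_1).$$
The right side has a finite limit as $P\to\infty$, which provides $r_0$. Transferring rate from $M_3$ to $M_2$ gives the rest of the segment.

**Part (ii):** Regard $\sqrt2X^m$ as a real vector of dimension $2m$. Let $\Sigma$ be the identity plus its covariance given $(U,S^m)$. After scaling, receivers 1 and 2 have noise covariances $\mathrm{Id}\pm\epsilon\Delta$, where $\Delta$ is diagonal with entries $\pm1$.

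The eigenvalues $\nu_r$ of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ satisfy $|\nu_r|\le1$ and $\prod_r|\nu_r|=1/\det\Sigma$. Put
$$x=\frac1mI(X^m;Y_3^m\mid U,S^m)=\frac{E\{\log\det\Sigma\}}{2m}.$$
Then
$$
\begin{aligned}
\frac1{2m}\sum_{k=1}^2I(X^m;Y_k^m\mid U,S^m)&=x+\frac1{4m}E\left\{\sum_{r=1}^{2m}\log\frac{1-\epsilon^2\nu_r^2}{1-\epsilon^2}\right\}\\
&\le x+\frac12\log\frac{1-\epsilon^2e^{-2x}}{1-\epsilon^2}.
\end{aligned}
$$
The last step is Jensen's inequality for the concave function $y\mapsto\log(1-\epsilon^2e^{2y})$, applied at $y=\log|\nu_r|\le0$.

Also $\frac1mI(U;Y_3^m\mid S^m)\le\psi(P)-x$. Hence (23) gives
$$R_3\le\psi(P)-x,\qquad R_2+R_3\le\psi(P)+\frac12\log\frac{1-\epsilon^2e^{-2x}}{1-\epsilon^2}.$$
Eliminating $x$ proves (24).

For $\mathcal G$, the inequalities (4) and rate transfer give
$$R_3\le J_{4,3}-J_{3,3},\qquad R_2+R_3\le J_{4,3}-J_{3,3}+J_{3,k},\quad k=1,2.\tag{25}$$
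Put $p(s)=q_3(s,1)$. Since $G_3=1$ and $q_3$ is nonincreasing in $t$,
$$J_{3,3}\ge C_3(p),\qquad J_{3,k}-J_{3,3}\le C_k(p)-C_3(p).$$
So (25) implies (23) with $m=1$ and independent Gaussian layers of powers $\varphi-p$ and $p$. Thus (24) holds here too. ∎

*Proof of Corollary 4.2:* If (3) does not occur, apply Theorem 2. Suppose that $L,L'\in\mathcal H$ satisfy (3). We use the following i.i.d. states, all of whose level sets lie in $\mathcal H$.

- With probability $1/4$, the gain is $1/(1-\epsilon)$ at $k$, is $1$ on $L\setminus\{k\}$, and is $1/(1+\epsilon)$ elsewhere.
- With probability $1/4$, the same holds with $l,L'$ in place of $k,L$.
- For each $r\notin\{k,l,j\}$, with probability $1/(2K)$, receiver $r$ has gain $\Gamma$ and all others have gain zero.
- With the remaining probability, all gains are zero.

Receivers $k,l,j$ see the channel (22) half of the time, and nothing otherwise. By Theorem 4, choose a power $P$ and an achievable pair $(R_2^\star,R_3^\star)$ for (22) that violates (24). By continuity, it also violates (24) at some power $P'>P$.

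Give the new channel average power $P'/2$. Spend $P$ in the first two states and $P'-P$ in the others. For large $\Gamma$, every receiver outside $\{k,l,j\}$ can be sent both messages in its own state. So the vector with $R_l=R_2^\star/2$, $R_j=R_3^\star/2$ and all other rates zero is achievable.

If this vector lay in $\mathcal G$, then (25) would hold with the indices $k,l,j,K+1$ in place of $1,2,3,4$. The argument following (25), conditioned on the first two states, would then give (24) for $(R_2^\star,R_3^\star)$ at power $P'$. This is a contradiction. ∎

## VI. Conclusion

For fading Gaussian broadcast channels with degraded message sets and perfect state information, we obtained the capacity region for any number of receivers under the triple condition. This includes every multilevel channel with two degraded chains. For three receivers we determined exactly which sets of rankings guarantee that the layered Gaussian region is optimal. For any number of receivers we did the same for families of level sets that contain the singletons and the full set.

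These characterizations concern classes of channels, so an individual channel outside them may still satisfy $\mathcal C=\mathcal G$. We have not determined the capacity region for unrestricted fading, such as independent Rayleigh fading with three or more receivers, or for partial state information at the transmitter. Theorem 4 shows that a solution for unrestricted fading cannot be based on Gaussian superposition alone.

## References

[1] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, 1972.

[2] J. Körner and K. Marton, "General broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, 1977.

[3] S. Borade, L. Zheng, and M. Trott, "Multilevel broadcast networks," *Proc. IEEE ISIT*, 2007.

[4] C. Nair and A. El Gamal, "The capacity region of a class of three-receiver broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, 2009; arXiv:0712.3327.

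[5] C. Nair and Z. V. Wang, "The capacity region of the three receiver less noisy broadcast channel," *IEEE Trans. Inf. Theory*, 2011.

[6] M. Fadel and A. Nosratinia, "Degrees of freedom of the broadcast channel with hybrid CSI at transmitter and receivers," arXiv:1709.02884.

[7] M. Salman and M. K. Varanasi, "Capacity results for the K-user broadcast channel with two nested multicast messages," arXiv:1812.10520.

[8] C. Nair and M. Yazdanpanah, "Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets," *Proc. IEEE ISIT*, 2017.

[9] A. El Gamal, "Capacity of the product and sum of two unmatched broadcast channels," *Probl. Inf. Transm.*, 1980.

[10] L. Li and A. J. Goldsmith, "Capacity and optimal resource allocation for fading broadcast channels, Part I: Ergodic capacity," *IEEE Trans. Inf. Theory*, 2001.

[11] R. H. Gohary and T. N. Davidson, "The capacity region of a product of two unmatched physically degraded Gaussian broadcast channels with three individual messages and a common message," *IEEE Trans. Inf. Theory*, 2013.

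[12] S. N. Diggavi and D. N. C. Tse, "On opportunistic codes and broadcast codes with degraded message sets," *Proc. IEEE ITW*, 2006.

[13] H. Weingarten, T. Liu, S. Shamai, Y. Steinberg, and P. Viswanath, "The capacity region of the degraded multiple-input multiple-output compound broadcast channel," *IEEE Trans. Inf. Theory*, 2009.

[14] H.-F. Chong and Y.-C. Liang, "An extremal inequality and the capacity region of the degraded compound Gaussian MIMO broadcast channel with multiple users," *IEEE Trans. Inf. Theory*, 2014.

[15] H.-F. Chong and Y.-C. Liang, "The capacity region of the class of three-receiver Gaussian MIMO multilevel broadcast channels with two-degraded message sets," *IEEE Trans. Inf. Theory*, 2014.

[16] H.-F. Chong and Y.-C. Liang, "On the capacity region of the parallel degraded broadcast channel with three receivers and three-degraded message sets," *IEEE Trans. Inf. Theory*, 2018.

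[17] R. K. Farsani, "Capacity bounds for wireless ergodic fading broadcast channels with partial CSIT," arXiv:1302.5696.

[18] S. Bahrami and G. A. Hodtani, "Capacity bounds and a certain capacity region for special three-receiver broadcast channels with side information," arXiv:1408.3800.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[20] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[21] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," arXiv:0903.1945.

[22] R. Bustin and S. Shamai, "MMSE of 'bad' codes," *IEEE Trans. Inf. Theory*, 2013.

[23] A. J. Hoffman, A. W. J. Kolen, and M. Sakarovitch, "Totally-balanced and greedy matrices," *SIAM J. Algebraic Discrete Methods*, 1985.

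[24] A. Lubiw, "Doubly lexical orderings of matrices," *SIAM J. Comput.*, 1987.

[25] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, 2012.

[26] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.
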